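# Half-random working sets lead Gauss–Southwell decomposition to local minimizers of generic box-constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study decomposition methods for minimizing a nonconvex, twice continuously differentiable function over a bounded box. Each subproblem has $q$ variables and is solved exactly. At most $m$ of them are picked by an arbitrary rule among the variables that the gradient does not hold at a bound. They must include a variable whose violation of the optimality conditions is at least a fixed fraction of the largest one. The others are drawn at random. We prove that if $q\ge 2m$, then for any fixed starting point and almost every objective the iterates converge with probability one to a strict local minimizer. "Almost every" refers to Lebesgue measure for quadratic objectives, and to an arbitrarily small random perturbation for general ones. In particular, one random variable next to the Gauss–Southwell variable is enough. The threshold is sharp. If $q<2m$ and the fraction is small enough, then on an open set of quadratic problems and starting points a rule of this kind forces convergence to a saddle point, whatever variables are drawn.

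**Keywords** Decomposition methods · Gauss–Southwell method · Saddle points · Local minimizers

## 1 Introduction

We are concerned with the problem

$$\min f(x)\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n:\ l\le x\le u\},\tag{1}$$

where the bounds $l<u$ are finite and $f$ is of class $C^2$ on a neighbourhood of $X$. A decomposition method selects a working set $W^k\subseteq\{1,\dots,n\}$ and computes

$$x^{k+1}\in\arg\min\{f(x):\ x\in X,\ x_i=x_i^k\ \text{ for } i\notin W^k\}.\tag{2}$$

The Gauss–Southwell rule puts in $W^k$ a variable with the largest violation of the optimality conditions. Tseng and Yun [15] and Cassioli and Sciandrone [2] showed that rules of this type yield stationary limit points without convexity. A central point of [2] is that the rest of the working set may be chosen freely. We ask whether this freedom can give a stronger conclusion, namely convergence to a local minimizer.

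The subproblems need not reveal negative curvature, because a saddle point can be the unique minimizer of $f$ with respect to every small group of variables. Avoidance of saddle points is known in the unconstrained case when the selection does not depend on the iterates. Cyclic methods are treated in [10,14], two-block alternating minimization in [11], and uniformly sampled coordinates in [3,4]. These proofs use invariant manifolds or products of independent random matrices. As discussed in [13], stable manifold arguments do not directly apply when the iteration map is switched discontinuously according to the current point. The global behaviour of greedy coordinate methods on nonconvex problems is mentioned as open in [12].

Adding random variables does not remove this difficulty. The greedy variable is still present in every subproblem, and it reacts to the random ones. We prove the following results for working sets of size $q$, of which at most $m$ indices are chosen by a Gauss–Southwell-type rule and the others are random.

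- Let $q\ge2m$, and let $f$ satisfy a nondegeneracy assumption. From every starting point the iterates converge almost surely, and the limit is a strict local minimizer unless an iterate lands exactly on a saddle point (Proposition 4).
- For any fixed starting point and almost every objective, the assumption holds and no exceptional landing is possible (Proposition 5).
- If $q<2m$, these statements fail on an open set of quadratic problems, for a rule that selects an approximately most violating variable. If $q\le 2m-3$, the rule can select an exactly most violating one (Proposition 6).

The positive results allow arbitrary, even adversarial, tie-breaking. The algorithm does not perturb the iterates and does not search for directions of negative curvature. We know of no earlier result of this kind for a method that updates a most violating variable at every iteration.

The number $2m$ has a simple origin: two runs can share the same working sets, since each can receive the variables requested by the other. Comparing two trajectories near a saddle point is an idea used by Jin et al. [8] for perturbed gradient descent. Here it shows that a failure to escape produces a finite invariant family of subspaces, an obstruction similar to the one in Furstenberg's theory of random products [5]. We then exclude such families by an algebraic argument.

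## 2 Notation and preliminary results

A *$q$-set* is a set of $q$ indices. Index sets used as subscripts denote subvectors and submatrices. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. The letters $c,C$ denote positive constants whose values may change from line to line.

*On stationarity conditions*

Let $[\cdot]^+$ be the projection onto $X$, and let

$$r_i(x)=\big|x_i-[x-\nabla f(x)]_i^+\big|.$$

A point $x\in X$ is stationary if and only if $r(x)=0$. An index $i$ is *free* at $x$ if $l_i<x_i<u_i$. It is *binding* if $x_i=l_i$ and $\nabla_if(x)>0$, or if $x_i=u_i$ and $\nabla_if(x)<0$.

A stationary point is *strictly complementary* if every index is free or binding. Its *reduced Hessian* is $\nabla^2_{FF}f$, where $F$ is the set of free indices. A strictly complementary stationary point is a strict local minimizer if this matrix is positive definite or $F=\emptyset$. We call it a *saddle point* if the matrix has a negative eigenvalue.

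*On exact minimization of a quadratic form*

Let $H$ be a symmetric matrix of order $d>q$ with all minors nonzero, and let $Q(v)=\frac12v^THv$. For a $q$-set $W$ put

$$R_W=\{v:(Hv)_W=0\}.$$

Let $P_Wv$ be the point of $R_W$ that agrees with $v$ outside $W$, so that

$$(P_Wv)_W=-H_{WW}^{-1}H_{WW^c}\,v_{W^c}.\tag{3}$$

Since $\det H_{WW'}\ne0$, the map $P_{W'}$ is a bijection from $R_W$ onto $R_{W'}$. For a sequence $\pi=(W_1,\dots,W_k)$ we write $P_\pi=P_{W_k}\cdots P_{W_1}$.

We call $W$ *positive* if $H_{WW}$ is positive definite. In this case

$$Q(v)-Q(P_Wv)=Q(v-P_Wv)=\tfrac12(Hv)_W^TH_{WW}^{-1}(Hv)_W\ge 0.\tag{4}$$

The next estimate is an indefinite analogue of known bounds for unrestricted products of orthogonal projections (see, e.g., [6]).

**Proposition 1** *There is a constant $C$, depending only on $H$ and $q$, such that for every $v$ and every finite sequence $\pi$ of positive $q$-sets*

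$$\|P_\pi v-v\|^2\le C\,\big(Q(v)-Q(P_\pi v)\big).$$

*Proof* Let $\pi=(W_1,\dots,W_k)$, $v^0=v$, $v^t=P_{W_t}v^{t-1}$ and $\delta=(Q(v^0)-Q(v^k))^{1/2}$. By (4), every single step has length at most $C\delta$. We use induction on the size of $J=W_1\cup\dots\cup W_k$, the empty case being trivial.

Let $a$ be the first index with $W_1\cup\dots\cup W_a=J$. The induction hypothesis gives $\|v^t-v^0\|\le C\delta$ for $t<a$, and hence for $t\le a$. Each component of $(Hv^t)_J$ vanishes for some $t\le a$, so $\|(Hv^0)_J\|\le C\delta$.

The same argument, applied from the last index $b$ with $W_b\cup\dots\cup W_k=J$, gives $\|(Hv^k)_J\|\le C\delta$. The vector $v^k-v^0$ is supported on $J$ and $H_{JJ}$ is nonsingular, so $\|v^k-v^0\|\le C\delta$. □

*On invariant subspaces*

We call $H$ *algebraically generic* if its entries on and above the diagonal are algebraically independent over $\mathbb Q$. Almost every symmetric matrix has this property, and it implies that all minors are nonzero.

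A *selection graph* is a finite, strongly connected directed graph with the following labels. Each vertex $a$ carries a $q$-set $W_a$ and a set $I_a\not\subseteq W_a$ with $|I_a|<q$. The labels $W_b$ of the successors $b$ of $a$ are exactly the $q$-sets containing $I_a$. A closed walk $a\to a_1\to\dots\to a_T=a$ defines the map $P_{W_{a_T}}\cdots P_{W_{a_1}}$ of $R_{W_a}$ into itself.

The following result is proved in the Appendix.

**Proposition 2** *Let $H$ be algebraically generic of order $d>q\ge2$, and let $a$ be a vertex of a selection graph. No subspace of $R_{W_a}$ other than $\{0\}$ and $R_{W_a}$ is invariant under the maps of all closed walks at $a$.*

## 3 A randomized Gauss–Southwell decomposition algorithm

Fix integers $1\le m\le q\le n$ and a number $\nu\in(0,1]$. A set $I$ is *admissible* at $x$ if $|I|\le m$, no index of $I$ is binding at $x$, and

$$\max_{i\in I}r_i(x)\ge\nu\max_{j}r_j(x).\tag{5}$$

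The maximum over the empty set is zero, so admissible sets always exist.

**RGSD algorithm**

**Data.** $x^0\in X$.

**For** $k=0,1,\dots$

1. choose any set $I^k$ that is admissible at $x^k$;
2. draw $W^k$ uniformly among the $q$-sets that contain $I^k$;
3. let $x^{k+1}$ be any solution of (2).

The choices in steps 1 and 3 may depend measurably on $f$ and on the whole past. We denote by $\mathcal G_k$ the information available just before step 2. Given $\mathcal G_k$, every $q$-set containing $I^k$ has probability at least $p=\binom nq^{-1}$. For $m=1$, $q=2$ and $\nu=1$ we obtain the Gauss–Southwell method of [2] with one additional random variable.

We first analyse the quadratic model at a saddle point, regarding the selection rule as an opponent. Let $H$ be as in Sect. 2. A *strategy* $\sigma$ assigns a set of at most $m$ indices to every finite sequence of $q$-sets. A finite or infinite sequence $(W_1,W_2,\dots)$ is a *play* of $\sigma$ if $\sigma(W_1,\dots,W_{t-1})\subseteq W_t$ for all $t$.

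A *trap* for $H$ is a triple $z=(W_0,x,\sigma)$, with $W_0$ a positive $q$-set and $x\in R_{W_0}$ a unit vector, such that every finite play $\pi$ of $\sigma$, including the empty one, satisfies:

(a) all sets in $\pi$ are positive;

(b) $Q(P_\pi x)\ge0$;

(c) $\max_{i\in\sigma(\pi)}|(HP_\pi x)_i|\ge\nu\|HP_\pi x\|_\infty$.

Thus, in a trap, no choice of the additional variables leads below the level of the saddle point.

**Proposition 3** *Let $q\ge2m$. An algebraically generic matrix of order $d>q$ with a negative eigenvalue has no trap.*

*Proof* Suppose that traps exist. With the product topology on strategies, they form a compact metrizable space. For a fixed finite sequence, being a play of $\sigma$ is an open and closed condition on $\sigma$.

If $z=(W_0,x,\sigma)$ is a trap and $\pi$ is a finite play with last set $W$ (with $W=W_0$ if $\pi$ is empty), then

$$z^\pi=\big(W,\ P_\pi x/\|P_\pi x\|,\ \sigma(\pi,\cdot)\big)$$

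is a trap that depends continuously on $z$. We call it a *descendant* of $z$. By Zorn's lemma there is a minimal nonempty compact set $\Sigma$ of traps that contains the descendants of its members.

*Step 1: two traps share a play.* For a trap $z=(W_0,x,\sigma)$, let $E(z)$ be the subspace of all $v\in R_{W_0}$ whose images tend to zero along every infinite play of $\sigma$.

By (4) and (c), the step following a play $\pi$ decreases $Q(P_\pi x)$ by at least $c\|P_\pi x\|^2$. By (b) these decreases are summable, so $x\in E(z)$. Since $Q$ does not increase along plays, $Q\ge0$ on $E(z)$. On the other hand, $Q(v)<0$ implies $Q(P_{W_0}v)<0$. Hence $E(z)$ is a proper subspace of $R_{W_0}$.

Let $z'$ be another trap, with strategy $\sigma'$, and let $\pi$ be a play of both strategies. Since $|\sigma(\pi)\cup\sigma'(\pi)|\le2m\le q$, the sequence $\pi$ can be extended by one set to a play of both, and hence to an infinite play of both. Along it, all vectors of $E(z)+E(z')$ tend to zero. Therefore

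$$Q(P_\pi v)\ge0\qquad\text{for all } v\in E(z)+E(z').\tag{6}$$

*Step 2: near some trap, all vectors lie in one proper subspace.* For a finite sequence $\pi$ and an index $s$, let $Z_{\pi,s}$ be the closed set of traps in $\Sigma$ whose vector $x$ satisfies $(P_\pi x)_s=0$. By Baire's theorem, some $z=(W_0,x,\sigma)\in\Sigma$ lies on the boundary, relative to $\Sigma$, of none of these countably many sets. We claim that the vectors of all traps in some open neighbourhood $O\subseteq\Sigma$ of $z$ belong to $E(z)$.

Otherwise there are traps $z_t=(W_0,x_t,\sigma_t)\to z$ in $\Sigma$ with $x_t\notin E(z)$. Choose unit vectors $v_t\in E(z)+\mathbb Rx_t$ orthogonal to $E(z)$. Along a subsequence they converge to a unit vector $v\in R_{W_0}$ orthogonal to $E(z)$. Every finite play $\pi$ of $\sigma$ is a play of $\sigma_t$ for large $t$, so (6) gives $Q(P_\pi v)\ge0$.

Fix an infinite play of $\sigma$, and let $J$ be the set of indices that occur in it infinitely often. By Proposition 1 the images of $v$ form a Cauchy sequence. Their limit $\bar v$ satisfies $(H\bar v)_J=0$.

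Let $s\notin J$, and let $\pi$ be an initial segment after which $s$ never occurs. The $s$-th coordinate is constant from then on, so $(P_\pi e)_s=0$ for every $e\in E(z)$. In particular $z\in Z_{\pi,s}$. By the choice of $z$, also $z_t\in Z_{\pi,s}$ for large $t$. It follows that $(P_\pi v_t)_s=0$, and hence $\bar v_s=0$.

Thus $\bar v$ is supported on $J$ and $H_{JJ}\bar v_J=0$, which gives $\bar v=0$. The play was arbitrary, so $v\in E(z)$. This contradiction proves the claim.

*Step 3: finitely many subspaces suffice.* The traps of $\Sigma$ with no descendant in $O$ form a compact proper subset of $\Sigma$ that contains the descendants of its members. By minimality it is empty.

So for each $z'=(W',x',\sigma')\in\Sigma$, some play $\pi$ sends a neighbourhood of $z'$ into $O$. The vectors of the traps in this neighbourhood lie in $\{v\in R_{W'}:P_\pi v\in E(z)\}$. This is a proper subspace of $R_{W'}$, because $P_\pi:R_{W'}\to R_{W_0}$ is bijective.

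Let $Y_{W,I}$ be the set of vectors $x'$ of the traps $(W,x',\sigma')\in\Sigma$ with $\sigma'(\emptyset)=I$. By compactness, $Y_{W,I}$ is covered by finitely many proper subspaces of $R_W$. We refine this cover as follows. If $V$ is a member and $Y_{W,I}\cap V$ is covered by finitely many proper subspaces of $V$, we replace $V$ by them. We discard the members that miss $Y_{W,I}$. The process stops because dimensions decrease.

*Step 4: construction of a selection graph.* Take as vertices the triples $(W,I,V)$, where $V$ belongs to the refined cover of $Y_{W,I}$. Then $\{0\}\ne V\ne R_W$. Moreover $I\not\subseteq W$ by (c), since $Hx'\neq0$ and $(Hx')_W=0$ for $x'\in Y_{W,I}$.

Let $W'\supseteq I$ be a $q$-set. Since $\Sigma$ contains its descendants, $P_{W'}$ maps $Y_{W,I}\cap V$ into the union of the subspaces $V'$ of the vertices $(W',I',V')$. Their preimages in $V$ cover $Y_{W,I}\cap V$, so by the refinement one of the preimages equals $V$. We draw an arc from $(W,I,V)$ to such a vertex, for which $P_{W'}V\subseteq V'$.

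A strongly connected component with no outgoing arc is a selection graph, because $|I|\le m<q$. At each of its vertices, $V$ is invariant under all closed walks. This contradicts Proposition 2. □

Let $\mathcal H$ be the set of symmetric matrices with all minors nonzero that are positive definite, or have order at most $q$, or have no trap. Suppose that matrices with traps converge to a matrix with nonzero minors. Then a subsequence of the traps converges to a trap for the limit. Together with Proposition 3, this shows that for $q\ge2m$ the set $\mathcal H$ is *open and of full measure* in every order.

**Assumption 1** Every stationary point of (1) is strictly complementary, and its reduced Hessian, if nonempty, belongs to $\mathcal H$. Distinct stationary points have distinct objective values.

**Proposition 4** *Let $q\ge2m$ and let Assumption 1 hold. For every $x^0\in X$ and every admissible choice of the sets $I^k$, the sequence generated by the RGSD algorithm converges. With probability one, either its limit is a strict local minimizer, or the limit is a saddle point with more than $q$ free variables and equals one of the iterates.*

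*Proof* Let $L\ge1$ be a Lipschitz constant of $\nabla f$ on $X$. Moving $x_i$ a fraction $1/L$ of the way to $[x-\nabla f(x)]_i^+$ decreases $f$ by at least $r_i(x)^2/(2L)$. By (5),

$$f(x^k)-f(x^{k+1})\ge\frac{\nu^2}{2L}\|r(x^k)\|_\infty^2 .$$

All limit points are therefore stationary, and they have the same value. By Assumption 1 and compactness, the sequence converges. The stationary points are isolated, hence finite in number, and each is a strict local minimizer or a saddle point.

Fix a saddle point $x^*$ with free set $F$ and reduced Hessian $H$, and put

$$U_\delta=\{x\in X:\ x_{F^c}=x^*_{F^c},\ \|x-x^*\|\le\delta,\ f(x)\ge f(x^*)\}.$$

For small $\delta$ and $x\in U_\delta$, the indices outside $F$ are binding, those in $F$ are free, and $r_i(x)=|\nabla_if(x)|$ for $i\in F$. In particular, admissible sets at $x$ are contained in $F$.

Almost surely every index belongs to infinitely many working sets. If $s\in W^k\setminus F$ and $x^{k+1}$ is close to $x^*$, then $\nabla_sf(x^{k+1})\ne0$, and optimality in (2) forces $x^{k+1}_s=x^*_s$. Hence, almost surely, $x^k\to x^*$ implies $x^k\in U_\delta$ for all large $k$. We distinguish two cases.

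*Case (I): $|F|\le q$.* If $x^k\in U_\delta$, then $W^k\supseteq F$ with conditional probability at least $p$. In that event $f(x^{k+1})<f(x^*)$. So convergence to $x^*$ has probability zero.

*Case (II): $|F|>q$.* Define closed sets $D_t(\delta)$ recursively. Let $D_0(\delta)=U_\delta$. A point $x\in U_\delta$ belongs to $D_{t+1}(\delta)$ if there is a set $I$ admissible at $x$ such that, for every $q$-set $W$ with $I\subseteq W\subseteq F$, some solution of the subproblem on $W$ at $x$ belongs to $D_t(\delta)$.

We claim that, for some $T$ and some small $\delta$, no point of $D_T(\delta)\setminus\{x^*\}$ minimizes $f$ with respect to a $q$-set contained in $F$.

Otherwise, for each large $T$ there is such a point $x_T\in D_T(1/T)$. The recursion provides a strategy $\sigma_T$ on the index set $F$, and a point $x_T^\pi\in U_{1/T}$ for each of its plays of length at most $T$. Put $\rho_T=\|x_T-x^*\|$ and $y_T^\pi=(x^\pi_T-x^*)_F$. Along a subsequence, $x_T$ minimizes $f$ with respect to a fixed $q$-set $W_0$, $\sigma_T\to\sigma$, and $y_T^\emptyset/\rho_T\to y$ with $\|y\|=1$.

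First-order conditions give $y\in R_{W_0}$. Second-order necessary conditions and the nonvanishing of the minors show that $W_0$ and all sets in plays of $\sigma$ are positive. If $\pi'$ extends a play $\pi$ by a set $W$, the equation $\nabla_Wf(x_T^{\pi'})=0$ gives

$$y_T^{\pi'}=P_Wy_T^\pi+o(\|y_T^{\pi'}\|).$$

By induction, $y_T^\pi/\rho_T\to P_\pi y$ for every finite play $\pi$ of $\sigma$. Dividing $f(x_T^\pi)-f(x^*)\ge0$ by $\rho_T^2$ yields (b), and dividing (5) by $\rho_T$ yields (c). So $(W_0,y,\sigma)$ is a trap, contrary to $H\in\mathcal H$. The claim follows.

Fix $T$ and $\delta$ as in the claim. If $x^k\in U_\delta\setminus D_t(\delta)$ with $t\ge1$, then $x^{k+1}\notin D_{t-1}(\delta)$ with conditional probability at least $p$, whatever $I^k$ is. Consequently, if $x^k\in U_\delta\setminus\{x^*\}$ and $W^{k-1}\subseteq F$, the sequence leaves $U_\delta$ within $T$ iterations with conditional probability at least $p^T$.

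Let $\mathcal E_K$ be the event that $x^k\in U_\delta\setminus\{x^*\}$ for all $k\ge K$. Almost surely on $\mathcal E_K$ we have $W^{k-1}\subseteq F$ infinitely often, by the conditional Borel–Cantelli lemma. Hence $\mathbb P(\mathcal E_K\mid\mathcal G_k)\le1-p^T$ infinitely often on $\mathcal E_K$. By Lévy's zero–one law these probabilities tend to one almost surely on $\mathcal E_K$. Thus $\mathbb P(\mathcal E_K)=0$ for every $K$. □

For almost every objective, Assumption 1 holds and the second alternative cannot occur. For nonquadratic functions we use "almost every" in the sense of prevalence [7]. Choose any numbers $\rho_\alpha>0$, one for each monomial $x^\alpha$, such that $\sum_\alpha\rho_\alpha\|x^\alpha\|_{C^2}$ is finite on a neighbourhood of $X$. The sum may be as small as we wish. Let $\xi_\alpha$ be independent and uniform on $[-\rho_\alpha,\rho_\alpha]$, and put

$$f_\xi(x)=f(x)+\sum_\alpha\xi_\alpha x^\alpha .$$

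**Proposition 5** *Let $q\ge2m$ and fix $x^0\in X$. Let the objective be either*

(i) *$\frac12x^TAx+b^Tx$, with $A$ symmetric and $(A,b)$ outside a set of Lebesgue measure zero; or*

(ii) *$f_\xi$, with $f$ any $C^2$ function and $\xi$ outside a set of probability zero.*

*Then, for every admissible choice of the sets $I^k$, the RGSD algorithm converges with probability one to a strict local minimizer. The exceptional sets do not depend on that choice.*

*Proof* We first show that, for any $C^2$ function $g$, Assumption 1 holds for $g(x)+\frac12x^TAx+b^Tx$ and almost every $(A,b)$. This covers (i) with $g=0$, and (ii) after conditioning on the other coefficients.

Fix a face of $X$ with free set $F$. The stationarity equation $b_F=-\nabla_Fg(x)-(Ax)_F$ defines a $C^1$ map $(x_F,A,b_{F^c})\mapsto(A,b)$ between spaces of equal dimension. Consider the triples for which $\nabla^2_{FF}g(x)+A_{FF}\notin\mathcal H$, or a partial derivative of the objective with index outside $F$ vanishes. They form a null set by Fubini's theorem, so their image is null.

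Next fix $A$. The stationary points with nonsingular reduced Hessian lie on countably many local $C^1$ branches $x(b)$. Along a branch, the objective value has gradient $x(b)$ with respect to $b$. So two branches are distinct and have equal values only on a $C^1$ hypersurface. This proves the assertion about Assumption 1.

Call a point *reachable* if it is obtained from $x^0$ by finitely many steps (2) with $q$-sets. By Proposition 4, it remains to show that for almost every objective no reachable point has more than $q$ vanishing partial derivatives.

The *pattern* of a path $x^0,\dots,x^k$ records, for each step $t$, the working set, the variables of that set placed at each bound, and the set $S_t$ of its remaining variables. Thus

$$\nabla_{S_t}\varphi(x^{t+1})=0,\qquad t=0,\dots,k-1,\tag{7}$$

where $\varphi$ is the objective. There are countably many patterns, so we may fix one.

(i) Where the principal minors of $A$ are nonzero, (7) determines $x^k$ as a rational function of $(A,b)$. Let $|F|>q$. It is enough to show that the rational function $(Ax^k+b)_F$ is not identically zero, and for this we may disregard feasibility.

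Take $A$ positive definite, with $A_{FF^c}=0$ and with negative off-diagonal entries in $A_{FF}$. Take $b_F=-A_{FF}y$ with $y>u_F$. The vector $e^t=y-x_F^t$ is positive for $t=0$. A component set to a bound leaves it positive. For $S=S_t\cap F$ we have

$$e^{t+1}_S=-A_{SS}^{-1}A_{S,F\setminus S}\,e^{t+1}_{F\setminus S}>0,$$

because $F\setminus S\neq\emptyset$ and $A_{SS}^{-1}$ has positive entries [1]. Hence $e^k>0$, and $(Ax^k+b)_F=-A_{FF}e^k\ne0$.

(ii) By deleting closed parts of the path, we may assume that its points are distinct. They are affine functions of the values assigned to the variables in $S_0,\dots,S_{k-1}$, and (7) has as many equations as these unknowns. If more than $q$ partial derivatives vanish at $x^k$, there is one further equation $\nabla_sf_\xi(x^k)=0$ that does not appear in (7).

Condition on the coefficients of degree greater than $2k+1$, and let $D$ be the number of the others. Polynomials of degree at most $2k+1$ take arbitrary gradients at $k+1$ distinct points. So the enlarged system is a submersion in these $D$ coefficients. Its solutions, in the coefficients and the unknowns, form a $C^1$ manifold of dimension $D-1$. The projection of this manifold on the coefficients is null. □

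The argument also applies to the $\epsilon$-MVD algorithm of [2], whose limit points are stationary whatever indices are added to the compulsory ones [2, Proposition 5]. Add one index drawn uniformly from the remaining ones, if there are any. Let Assumption 1 hold with $m=1$, $q=2$, $\nu=1$, and let every free variable of every stationary point be farther than $\epsilon$ from its bounds. On $U_\delta\setminus\{x^*\}$ the $\epsilon$-MVD rule then requires only one most violating index. The proof of Proposition 4 shows that the iterates converge, and that almost surely the limit is a strict local minimizer or one of the iterates.

## 4 Sharpness of the condition on the working set

We now show that a rule controlling more than half of the working set can keep the iterates on their way to a saddle point.

**Proposition 6** *Let $m\le q\le2m-1$. There are $\nu>0$, a box in $\mathbb R^{4m}$, and a nonempty open set of pairs formed by a quadratic objective and a starting point, with the following property. For each pair, some admissible rule makes the RGSD algorithm converge to an interior saddle point with nonsingular Hessian, without reaching it, for every outcome of the draws. If $q\le2m-3$, the same holds with $\nu=1$ in $\mathbb R^{4(m-1)}$.*

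*Proof* Let $\mu=m$ for the first assertion and $\mu=m-1$ for the second. Put $N=2\mu$, so that $q<N$. Divide the $2N$ variables into two *sides* $A$ and $B$ of size $N$, and each side into two *halves* of size $\mu$. With $J=\mathbf 1\mathbf 1^T/N$ of order $N$, define

$$H_\eta=\begin{pmatrix}\mathrm{Id}-J&0\\0&\mathrm{Id}-J\end{pmatrix}+\frac\eta3\begin{pmatrix}J&2J\\2J&J\end{pmatrix}.$$

Its eigenvalues are $1$, $\eta$ and $-\eta/3$, and $H_\eta\mathbf 1=\eta\mathbf 1$.

*A limit problem.* Consider exact minimization of $G(\xi)=\frac12\xi^TH_0\xi+\mathbf 1^T\xi$ on $q$-sets. If $s$ variables of a side are selected, they all receive the value

$$(\text{mean of the unselected variables of that side})-\frac N{N-s}.\tag{8}$$

So the maximum on a side never increases, and the minimum falls by at most $N$ per step.

A *stretch* on a side is a series of steps whose working sets contain its two halves alternately. From the second step of a stretch on, the unselected variables of that side all have the value assigned at the preceding step. The assigned value therefore falls by an amount in $[2,N]$, and the oscillation (maximum minus minimum) on that side becomes at most $N$.

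An *epoch* is a stretch of $T\ge2$ steps on the side with the larger mean, followed by a stretch of two steps on the other side. Suppose that an epoch starts with oscillations at most $4N$ and with means $a\ge b$ on $A$ and $B$. Let $a',b'$ be the final means. In what follows, $C$ depends only on $\mu$. By the observations above, the final oscillations are at most $3N$, and

$$a-NT-C\le a'\le a-2T+C,\qquad b'\le b+C.\tag{9}$$

During the first $T$ steps, the number $s$ of selected variables of $B$ is at most $\mu-1$. The part of $G$ belonging to $B$ is $\frac12\|y\|^2+N\beta$, where $\beta$ is the current mean on $B$ and $y=\xi_B-\beta\mathbf 1$. Put $\theta=(\mu-1)/(\mu+1)<1$. By the Cauchy–Schwarz inequality, a step $h$ on $B$ that changes $\beta$ by $\delta$ decreases this part by

$$\tfrac12h^T(\mathrm{Id}-J)h\ \ge\ \frac{N(N-s)}{2s}\,\delta^2\ \ge\ N(2|\delta|-2\theta).$$

The final bound also holds for $s=0$. Summing over the $T$ steps gives

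$$b-\beta_T+\frac{\|y_T\|^2}{2N}\le2\theta T+C.$$

At time $T$, the minimum on $B$ is thus at least $\beta_T-\|y_T\|\ge b-2\theta T-C$. Hence

$$b'\ge b-2\theta T-C.\tag{10}$$

By (9) and (10) we can fix $T$ so large that $a'-b'\le a-b-1$ and the overall mean falls by at least $1$. We then fix $K$ so large that $a'-b'\ge-K+1$ in all cases. Let $\mathcal K$ be the bounded set of vectors with overall mean zero, oscillation less than $4N$ on each side, and $|a-b|<K$. An epoch followed by subtraction of the overall mean sends $\mathcal K$ into a fixed compact subset of $\mathcal K$, whatever the other selected variables are.

*The actual problem.* Take the box $[-3,3]^{2N}$ and

$$f(x)=\tfrac12(x-x^*)^TH(x-x^*),\qquad\|H-H_\eta\|<\eta^2,\quad\|x^*\|_\infty<1.$$

For small $\eta>0$, the point $x^*$ is a saddle point with nonsingular Hessian. Start from $x=x^*+\rho(\mathbf 1+\eta\xi)$ with $0<\rho<1$ and $\xi\in\mathcal K$. For fixed $\eta$, these conditions define an open set of objectives and starting points.

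Up to an additive constant and a positive factor, the objective as a function of $\xi$ is $\frac12\xi^TH\xi+\xi^TH\mathbf 1/\eta$. Its coefficients tend to those of $G$ as $\eta\to0$. An epoch has finitely many possible sequences of working sets, and all principal blocks of $H_0$ of order $q$ are positive definite. So for small $\eta$ the iterates of an epoch stay in the interior of the box and are uniformly close, in the variable $\xi$, to those of the limit problem.

Let $\xi'$ be the final vector and $\bar\xi$ its mean. The final point has the initial form, with the new parameters

$$\rho(1+\eta\bar\xi)\in\big(0,(1-\eta/2)\rho\big],\qquad\frac{\xi'-\bar\xi\mathbf 1}{1+\eta\bar\xi}\in\mathcal K.$$

Repeating the epochs gives $x^k\to x^*$ and $x^k\ne x^*$.

*Admissibility.* No index is ever binding. For the second assertion, let $I^k$ consist of the scheduled half and a most violating index.

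For the first assertion, let $I^k$ be the scheduled half, and begin each stretch with the half containing the largest partial derivative on its side. In the variable $\xi$, the partial derivatives on a side sum to $N+o(1)$, and they vanish on a half that has just been updated. So the scheduled half always contains a partial derivative at least $1/2$. All of these derivatives are bounded by a constant depending only on $\mu$. Since $r_i=|\nabla_if|$ along the run for small $\eta$, condition (5) holds for some $\nu>0$. □

The condition $q\ge2m$ is thus exactly what is needed for a guarantee that covers all admissible rules and all $\nu\in(0,1]$. Proposition 6 makes no claim about $\nu=1$ when $q\in\{2m-2,2m-1\}$, nor about particular rules such as taking the $m$ largest violations. The positive results are asymptotic. The escape horizon $T$ in the proof of Proposition 4 does not depend on how close the iterate is to the saddle point, but it is obtained by compactness and we give no explicit bound for it.

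## Appendix

*Proof of Proposition 2* Regard the entries $h=(h_{st})_{s\le t}$ of $H$ as indeterminates, and let $\mathbb K=\mathbb Q(h)$. Put $W_0=W_a$ and $N=d-q$. We use the components outside $W_0$ as coordinates on $R_{W_0}$.

A closed walk at $a$ with labels $W_1,\dots,W_T=W_0$ is represented by an invertible $N\times N$ matrix $M$ over $\mathbb K$. It is the principal submatrix of $P_{W_{T-1}}\cdots P_{W_1}P_{W_0}$ indexed by $W_0^c$. Consecutive labels are distinct, because $I_b\not\subseteq W_b$ at every vertex $b$.

Call the walk *complete* if its labels cover all indices. Any prescribed index can be included at the next step, and the graph is strongly connected. So there are complete closed walks with any first label containing $I_a$.

Let $\Omega$ be the open convex set of real symmetric matrices with negative off-diagonal entries and with all principal blocks of order $q$ positive definite. On $\Omega$, each $H_{WW}^{-1}$ has positive entries [1]. By (3), $P_W$ is nonnegative, and $(P_W)_{st}>0$ for $s\in W$, $t\notin W$.

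For $s\notin W_0$, induction on $t$ shows that the $s$-th column of $P_{W_t}\cdots P_{W_0}$ is positive on $W_0\cup\dots\cup W_t$. Thus the matrix of a complete walk has positive entries on $\Omega$. By Perron's theorem its spectral radius is a simple eigenvalue, with positive left and right eigenvectors.

*Step 1: the characteristic polynomial $\chi$ of a complete walk is irreducible over $\mathbb K$.*

The polynomials $\Delta_W=\det H_{WW}$ are irreducible and pairwise nonproportional. Let $\Delta=\prod_{t=0}^{T-1}\Delta_{W_t}$. By (3) and Cramer's rule, every minor of $P_W$ is a polynomial divided by $\Delta_W$. By the Cauchy–Binet formula, every coefficient of $\chi$ is a polynomial divided by $\Delta$.

Suppose that $\chi=\chi_1\chi_2$ with monic factors over $\mathbb K$. The ring $\mathbb Q[h][1/\Delta]$ is integrally closed, so it contains the coefficients of both factors. Since $\Omega$ is connected and the Perron root is simple, this root belongs to the same factor throughout $\Omega$, say to $\chi_1$.

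Fix a set $W$ that occurs $\tau\ge1$ times among $W_0,\dots,W_{T-1}$. Let $\tau_i\ge0$ be the largest order of a pole along $\Delta_W$ among the coefficients of $\chi_i$. Gauss's lemma gives $\tau_1+\tau_2\le\tau$.

Consider the matrix with unit diagonal, off-diagonal entries $-(1-\varepsilon)/(q-1)$ within $W$, and all other entries $-1/q^2$. It belongs to $\Omega$ for small $\varepsilon>0$. As $\varepsilon\to0$, $\Delta_W$ is of exact order $\varepsilon$, the entries of $H_{WW}^{-1}$ are at least $c/\varepsilon$, and the other principal blocks of order $q$ remain uniformly positive definite.

Choose $s_t\in W_t\setminus W_{t+1}$ for $0\le t<T$, and put $s_{-1}=s_{T-1}$. The Perron root is at least

$$M_{s_{-1}s_{-1}}\ \ge\ \prod_{t=0}^{T-1}(P_{W_t})_{s_ts_{t-1}}\ \ge\ c\,\varepsilon^{-\tau}.$$

The coefficients of $\chi_1$, and hence its roots, are $O(\varepsilon^{-\tau_1})$. Therefore $\tau_1\ge\tau$ and $\tau_2=0$. This holds for every $W$ in the walk, so the coefficients of $\chi_2$ are polynomials in $h$.

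Replacing $H\in\Omega$ by $\kappa H$, with $\kappa>0$, does not change $M$. The coefficients of $\chi_2$ are thus bounded polynomials in $\kappa$, and so they equal their values at $\kappa=0$. Hence $\chi_2$ does not depend on $H$. At $H=\mathrm{Id}$ a complete walk has $M=0$, so all roots of $\chi_2$ are zero. Since $M$ is invertible over $\mathbb K$, we get $\chi_2=1$.

*Step 2: on a nonempty open subset of $\Omega$, the left Perron vectors of finitely many complete walks span the dual of $R_{W_0}$.*

Choose $I\supseteq I_a$ with $|I|=q-1$. For each $j\notin I$, fix a complete closed walk with first label $I\cup\{j\}$. We need a symmetric matrix $\bar H$ with negative off-diagonal entries such that:

1. $\bar H_{II}$ is positive definite, and its Schur complement is nonsingular with zero diagonal;
2. $\bar H_{WW}$ is positive definite for every $q$-set $W\not\supseteq I$;
3. $\bar H_{W_0I}$ has full column rank.

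Start with $\bar H_{II}=(q-1)(1+q^{-2})\,\mathrm{Id}-\mathbf 1\mathbf 1^T$, the other diagonal entries equal to $1$, and all remaining entries equal to $-1/q$. The Schur complement is $(1+1/q)(\mathrm{Id}-\mathbf 1\mathbf 1^T)$, of order $N+1\ge2$, so property 1 holds. Proper principal blocks of $\bar H_{II}$ have eigenvalues at least $1$, and the entries $-1/q$ perturb a block of order $q$ by less than $1$ in norm. So property 2 holds. To obtain property 3, perturb slightly and symmetrically the entries in the columns indexed by $I$, and readjust the diagonal entries outside $I$ to preserve property 1.

For $j\notin I$, the block of $\bar H$ on $I\cup\{j\}$ is positive semidefinite, and its kernel is spanned by a positive unit vector $w_j$. Extend $w_j$ by zeros. The vector $\bar Hw_j$ vanishes on $I$, and outside $I$ it is a positive multiple of the $j$-th column of the Schur complement. So the vectors $\bar Hw_j$ span all vectors that vanish on $I$.

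Let $H=\bar H+\varepsilon\,\mathrm{Id}\in\Omega$, and consider the walk with $W_1=I\cup\{j\}$. Let $\lambda$ be its Perron root and $\phi_j$ its left Perron vector, regarded as a functional on $R_{W_0}$. The functional $\phi_j\circ P_{W_T}\cdots P_{W_1}$ on $\mathbb R^d$ is represented by a vector $\ell^1\ge0$, and its restriction to $R_{W_0}$ is $\lambda\phi_j$.

Put $\ell^{T+1}=\ell^1/\lambda$ and $\ell^t=P_{W_t}^T\ell^{t+1}$ for $t=T,\dots,1$; this is consistent at $t=1$. The vector $\ell^t$ is nonnegative and vanishes on $W_t$, where $W_{T+1}=W_1$. For $t\le T$,

$$\ell^t=\ell^{t+1}-H\gamma^t,\qquad \gamma^t_{W_t}=H_{W_tW_t}^{-1}\ell^{t+1}_{W_t}\ge0,\qquad\gamma^t_{W_t^c}=0.$$

The constants below do not depend on $\varepsilon$. The off-diagonal entries of $H$ are negative and fixed, so $\ell_s^t\ge c\|\gamma^t\|$ for $s\notin W_t$. Since $W_t\ne W_{t+1}$, for $t<T$ we get

$$\|\gamma^{t+1}\|\le C\|\ell^{t+1}_{W_t}\|\le C\|\gamma^t\|.$$

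All entries of $H_{W_1W_1}^{-1}$ are at least $c/\varepsilon$, so $\|\ell^2_{W_1}\|\le C\varepsilon\|\gamma^1\|$. Hence $\|\gamma^t\|\le C\varepsilon\|\gamma^1\|$ for $2\le t\le T$.

Each component vanishes in one of $\ell^2,\dots,\ell^{T+1}$, and therefore $\|\ell^2\|\le C\varepsilon\|\gamma^1\|$. In particular $\gamma^1\ne0$. As $\varepsilon\to0$, it follows that

$$\gamma^1/\|\gamma^1\|\to w_j,\qquad \ell^1/\|\gamma^1\|\to-\bar Hw_j.$$

Suppose that, for a sequence $\varepsilon\to0$, some unit vector of $R_{W_0}$ were annihilated by all the $\phi_j$. A limit $v$ of these vectors would be orthogonal to every $\bar Hw_j$, and hence supported on $I$. It would also satisfy $(\bar Hv)_{W_0}=0$, contrary to property 3. So the $\phi_j$ span the dual of $R_{W_0}$ for small $\varepsilon$, and by continuity they do so on an open subset of $\Omega$.

*Step 3: conclusion.*

Let $\mathcal A$ be the unital $\mathbb K$-algebra generated by the matrices of the closed walks at $a$. By Step 1, it acts irreducibly on $\mathbb K^N$.

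Let $Z$ be a matrix over $\mathbb K$ that commutes with $\mathcal A$. Clear its denominators and evaluate it at a point of the open set of Step 2. Let $v$ be the right Perron vector of one complete walk. Since Perron roots are simple, $Zv=\zeta v$ and $\phi_jZ=\zeta_j\phi_j$ for some scalars $\zeta,\zeta_j$. From $\phi_j(v)>0$ we get $\zeta_j=\zeta$ for all $j$. The $\phi_j$ span the dual space, so $Z=\zeta\,\mathrm{Id}$. This holds on an open set, so $Z$ is a scalar matrix over $\mathbb K$.

By the density theorem [9, Chap. XVII], an irreducible matrix algebra whose commutant consists of scalars is the full matrix algebra. An algebraically generic $H$ defines an embedding of $\mathbb K$ in $\mathbb R$. For such an $H$, the closed walks therefore generate all real $N\times N$ matrices, and they have no common invariant subspace other than $\{0\}$ and $R_{W_a}$. □
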